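\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\newcommand{\bb}{\bm{b}}
\newcommand{\vb}{\bm{v}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bt}{\bm{\beta}}
\newcommand{\bth}{\hat{\bm{\beta}}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\Gb}{\bar{\Gamma}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Sharp Limits of Class Margin for\\ Semi-supervised Learning with Self-training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
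\maketitle

\begin{abstract}
Self-training refits a classifier to its own predictions, and a margin between the classes is widely expected to make it succeed. Oymak and Gulcu support this view for mixtures $\x=yX\bmu+\sigma\g$ with $\gamma\le X\le M\gamma$, provided that the initial classifier is accurate enough. We determine how far their guarantee can be improved. We first show that population least-squares self-training reaches the Bayes classifier, for every such mixture and every initial classifier better than chance, if and only if $M\le\sqrt2+\sqrt3$. Above this value it can converge to random guessing, and for large $M$ it can do so from an almost perfect start. We then show that no smooth strictly convex loss and no bounded schedule of acceptance thresholds raises this critical value, and we find the amount of ridge regularization that repairs least squares. Finally, we characterize the mixtures on which self-training never turns away from the Bayes classifier. The condition is a form of log-concavity, and it neither implies nor follows from a margin.
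\end{abstract}

\section{Introduction}

Unlabeled data helps only when the input distribution carries information about the labels. The most familiar assumption of this kind is that the classes are separated by a margin. Self-training \cite{scudder,lee} seems well suited to exploit it. The algorithm labels the unlabeled inputs with its current model and fits a new model to these pseudo-labels, and one expects the decision boundary to drift into the gap between the classes.

Oymak and Gulcu \cite{og} test this intuition on a mixture whose inputs lie at a random distance $X$ from the optimal boundary, before Gaussian noise is added. When $X$ is folded normal there is no margin, and least-squares self-training does not move. When $\gamma\le X\le M\gamma$, they prove an exponentially strong one-step bound, which applies once the initial correlation $\alpha$ satisfies $\alpha\gamma>\sigma\sqrt{2\log(12M)}$. They conclude that margin makes unlabeled data useful and that regularization can replace margin. These results raise several questions. Does a margin also help a weak initial model? Is the dependence on the \emph{upper} bound $M\gamma$ real, even though distant inputs are the easiest ones to classify? How much regularization does it take to replace a margin?

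\medskip
\noindent{\bf Contributions.} We answer these questions with matching guarantees and counterexamples.

$\bullet$ {\bf A Sharp Threshold for Least Squares:} We identify the worst distribution allowed in \cite{og}, which gives the best possible form of their bound at every iteration. A margin guarantees success from every weak initial model exactly when $M\le\sqrt2+\sqrt3$. For large $M$, the initial accuracy needed for success is $\alpha^2\gamma^2/\sigma^2=2\log M+\log\log M+\log(4/\pi)+o(1)$. Just below this level, self-training can converge to random guessing.

$\bullet$ {\bf Algorithmic Insights: Losses, Rejection and Regularization:} For each $M>\sqrt2+\sqrt3$, one mixture of four Gaussians defeats unregularized self-training for all admissible losses and all bounded threshold schedules. Rejecting low-confidence examples can do harm for every $M>1$. With no upper bound on $X$, ridge regression is always successful exactly when $\lambda\ge\sigma^2(\gamma^{-2}-1)$. For a decreasing loss such as the logistic loss, any $\lambda>0$ suffices.

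$\bullet$ {\bf Statistical Insights: Shape Instead of Margin:} We characterize the distributions on which no confidence band can turn self-training away from the optimal classifier. The folded normal example of \cite{og} is the boundary case of this class. We also show that the collapse of least squares persists with finite batches.

\subsection{Prior Art}

Our starting point is Section 4 of \cite{og}. Frei et al.\ \cite{frei} prove that weight-normalized self-training turns a classifier with error below a constant into a nearly optimal one, for mixtures with rotationally symmetric components. Chen et al.\ \cite{chen} show that norm-constrained self-training removes spurious features from a sufficiently accurate classifier, and Kumar et al.\ \cite{kumar} show the importance of regularization in gradual domain adaptation. These works give sufficient conditions, and the last two also give examples of failure, but they do not locate the boundary between success and failure. Takahashi \cite{takahashi} derives replica predictions for mixtures of two Gaussians. Wu et al.\ \cite{wu} exhibit signal forgetting in high-dimensional linear regression with finite samples. The failure studied here occurs with infinite data in two dimensions.

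The closest ideas come from signal processing. Least-squares regression on the sign of one's own output is Sato's blind equalizer \cite{sato}, which is known to have false local minima \cite{ding}. Benveniste, Goursat and Ruget \cite{bgr} prove convergence of such equalizers for i.i.d.\ sources with density $e^{-V}$ and $V'(z)/z$ increasing. Their condition is essentially our Definition \ref{def:shape}, and Theorem \ref{thm:shape}(a) adapts their result to mixtures, general losses and thresholds. It is also classical that the sign of the excess kurtosis governs blind deconvolution and independent component analysis \cite{sw,hyv}. This is the mechanism behind our local counterexamples. It does not yield the main part of our threshold, a global inequality for all distributions and noise levels, since negative excess kurtosis alone does not guarantee improvement. Our critical distribution is a Gauss--Hermite quadrature rule, which \cite{dks} use to construct mixtures that resemble a Gaussian. The moment argument in Theorem \ref{thm:shape} follows the theory of ultra sub-Gaussian variables \cite{no}.

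\section{Problem setup}

We write $\rho(\cdot,\cdot)$ for the cosine of the angle between two vectors and $\cot=\rho/\sqrt{1-\rho^2}$ for its cotangent. The standard normal density and tail are $\phi$ and $Q$, and $1(E)$ is the indicator of an event $E$. We use the data model of \cite{og}.

\begin{definition}[Generalized mixture, margin and spread]
Let $\bmu\in\R^p$ be a unit vector, $p\geq2$ and $\sigma>0$. The input is $\x=yX\bmu+\sigma\g$, where the label $y$ is a uniform sign, $\g\sim\mathcal N(0,\bm I_p)$, $X\ge0$ satisfies $\E[X^2]=1$, and $y,X,\g$ are independent. We let $\Pc(\gamma,M)$ be the set of distributions of $X$ with $0<\gamma\le X\le M\gamma$, and call $\gamma$ the margin and $M$ the spread.
\end{definition}

A linear classifier whose correlation with $\bmu$ is $\alpha$ has error $\E[Q(\alpha X/\sigma)]$. Thus $\alpha=1$ is the Bayes classifier and $\alpha=0$ is random guessing.

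We call a loss $\ell:\R\to\R$ \emph{admissible} if it is twice continuously differentiable, $\ell'(0)<0$, and $0<\ell''\le L$ for some $L$. An admissible loss is either \emph{decreasing}, like the logistic loss, or has a minimizer $y_0>0$, in which case we call it \emph{targeted}. The least-squares loss $(1-z)^2$ is targeted. So is the logistic loss with label smoothing, a form of confidence regularization \cite{zou}. Given a unit vector $\bt$, an acceptance threshold $\Gamma\ge0$ and a ridge parameter $\lambda\ge0$, one round of population self-training has two steps.

$\bullet$ {\bf Step 1: Label.} Accept the inputs with $|\bt^T\x|\ge\Gamma$ and give them the label $\sgn(\bt^T\x)$.

$\bullet$ {\bf Step 2: Refit.} Replace $\bt$ by $\bth/\|\bth\|$, where $\bth$ minimizes
\begin{equation}\label{eq:J}
J(\bb)=\E\big[1(|\bt^T\x|\ge\Gamma)\,\ell\big(\sgn(\bt^T\x)\,\bb^T\x\big)\big]+\lambda\|\bb\|^2 .
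\end{equation}
For a decreasing loss we require $\lambda>0$, since otherwise there is no minimizer. We write $\alpha=\rho(\bt,\bmu)$, and $\alpha_\tau$ for the correlation after $\tau$ rounds. In all statements, $\alpha$ and $\alpha_0$ range over $(0,1)$.

\section{Understanding Least-Squares Self-Training with a Margin}\label{sec:ls}

In this section the loss is least squares and $\Gamma=0$, as in \cite[Theorem 4.3]{og}. The distribution then affects a round through one number,
\begin{equation}\label{eq:K}
K=\frac{\E[T^2]\;\E[e^{-T^2/2}]}{\E\big[T\int_0^Te^{-z^2/2}dz\big]}\qquad\text{where}\qquad T=\frac{\alpha X}{\sigma}.
\end{equation}

\begin{theorem}[Exact update and worst distribution]\label{thm:exact}
For every distribution of $X$ and every $\lambda\ge0$,
\begin{equation}\label{eq:update}
\cot(\bth,\bmu)=\frac{1+1/(\sigma^2K)}{1+1/(\sigma^2+\lambda)}\,\cot(\bt,\bmu).
\end{equation}
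In particular, a round increases the correlation if and only if $K<1+\lambda/\sigma^2$. The new correlation is a continuous increasing function of $\alpha$. Among all members of $\Pc(\gamma,M)$, the one supported on $\{\gamma,M\gamma\}$ minimizes $\alpha_\tau$, simultaneously for all $\tau,\alpha_0,\sigma,\lambda$.
\end{theorem}

Evaluating \eqref{eq:update} on the two-point distribution therefore gives the best lower bound that holds under the assumptions of \cite{og}.\footnote{For $X=1$, fixed $\alpha$ and $\sigma\to0$, \eqref{eq:update} has order $\sigma e^{\alpha^2/2\sigma^2}$. So the exponent in the displayed bound of \cite[Theorem 4.3]{og} is optimal. The doubled exponent in the last sentence of that theorem cannot hold and appears to be a misprint.} It remains to decide when $K<1$.

\subsection{The critical spread}

The following is our main result.

\begin{theorem}[Sharp threshold]\label{thm:main}
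Let $\lambda=0$ and $M_\star=\sqrt2+\sqrt3\approx3.146$.
\begin{itemize}
\item[(a)] There is an absolute constant $c>0$ such that, if $M\le M_\star$, every member of $\Pc(\gamma,M)$ satisfies
\[
K\le1-c\min(1,\alpha/\sigma)^6 .
\]
Consequently $\alpha_\tau\uparrow1$ for every $\sigma$ and $\alpha_0$. For $M=M_\star$ the exponent $6$ cannot be lowered.
\item[(b)] If $M>M_\star$, let $X=M\gamma$ with probability $1/(M^2+1)$ and $X=\gamma$ otherwise. There is $a_0=a_0(M)>0$ such that $\alpha_\tau\downarrow0$ whenever $\alpha_0<a_0\sigma$.
\end{itemize}
\end{theorem}

The threshold does not involve the ratio $\gamma/\sigma$ of margin to noise. The distribution in (b) has $\E[X^4]=(M+1/M)^2/4$, which crosses the Gaussian value $3$ at $M_\star$. At that point $yX$ is the four-point Gauss--Hermite rule and shares seven moments with the standard normal. For fixed $\sigma$, reaching correlation $1/2$ on this distribution takes $\Theta(\alpha_0^{-6})$ rounds, and by (a) no distribution of spread at most $M_\star$ needs a larger order.

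Part (a) does not follow from the fourth moment. If $X$ takes the values $\gamma$ and $20\gamma$ with equal probability, then $\E[X^4]<2$, and yet $K\approx4.7$ when $\alpha\gamma=\sigma$.

\subsection{Collapse from an accurate initial model}

For large $M$, failure is not limited to weak initial models.

\begin{theorem}[Sharp initial accuracy]\label{thm:basin}
Let $\lambda=0$ and $\omega(M)=2\log M+\log\log M+\log(4/\pi)$. For each $\varepsilon>0$ and all sufficiently large $M$, the following hold for every $\sigma$.
\begin{itemize}
\item[(a)] If $\alpha_0^2\gamma^2/\sigma^2\ge\omega(M)+\varepsilon$, then $\alpha_\tau\uparrow1$ for every member of $\Pc(\gamma,M)$.
\item[(b)] Let $X=M\gamma$ with probability $M^{-1/2}$ and $X=\gamma$ otherwise. If $\alpha_0^2\gamma^2/\sigma^2\le\omega(M)-\varepsilon$, then $\alpha_\tau\downarrow0$.
\end{itemize}
\end{theorem}

Hence the leading term $\sqrt{2\log M}$ in the condition of \cite{og} is necessary, including its constant. Part (b) takes a classifier with error $O(1/(M\log M))$ to one with error $1/2$. It also shows that for any prescribed $\gamma/\sigma$, however large, there is a mixture on which \emph{every} $\alpha_0<1$ leads to random guessing. Intuitively, least squares penalizes the distant inputs for having large scores. It reduces this penalty by moving weight from $\bmu$ to the noise direction that produced the pseudo-labels.

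\section{Algorithmic Insights: Losses, Rejection and Regularization}\label{sec:algo}

We now ask which changes to the algorithm prevent this failure.

\subsection{No Rescue by Other Losses or Thresholds}

\begin{theorem}[Universal failure]\label{thm:universal}
Let $X$ be bounded with $\E[X^4]>3$, as in Theorem \ref{thm:main}(b). Fix $\sigma$, a targeted loss and $\Gamma_{\max}<\infty$, and let $\lambda=0$. There are $c,C,\alpha_\star>0$ such that, for all $\alpha<\alpha_\star$ and $\Gamma\le\Gamma_{\max}$,
\[
0<\alpha-C\alpha^3\le\rho(\bth,\bmu)\le\alpha-c\alpha^3 .
\]
Thus $\alpha_\tau\downarrow0$ from every $\alpha_0<\alpha_\star$, under every schedule of thresholds in $[0,\Gamma_{\max}]$.
\end{theorem}

Plain least squares therefore tolerates the largest spread possible for an unregularized rule of the form \eqref{eq:J}. Rejection, which benefits the averaging estimator in \cite{og}, can even destroy the guarantee of Theorem \ref{thm:main}(a).

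\begin{lemma}[Rejection can hurt at any spread]\label{lem:reject}
Consider least squares with $\lambda=0$, and fix $M>1$, $\sigma$ and $\alpha$. For every sufficiently large $\Gamma$ there is a two-point distribution of spread $M$ with $\rho(\bth,\bmu)<\alpha$.
\end{lemma}

\subsection{The Necessary Amount of Regularization}

On the folded normal distribution, every $\lambda>0$ leads to improvement \cite[Lemma 4.4]{og}. In general there is a minimum amount, which we can compute.

\begin{theorem}[Ridge regression]\label{thm:ridge}
Consider least squares with $\Gamma=0$.
\begin{itemize}
\item[(a)] Fix $\sigma$ and $\gamma\in(0,1)$. We have $\alpha_\tau\to1$ for every $\alpha_0$ and every distribution with $X\ge\gamma$ if and only if $\lambda\ge\sigma^2(\gamma^{-2}-1)$.
\item[(b)] Let $\Lambda(M)$ be the infimum of the ratios $\lambda/\sigma^2$ that give $\alpha_\tau\to1$ for all $\sigma,\alpha_0,\gamma$ and all members of $\Pc(\gamma,M)$. As $M\to\infty$, $\Lambda(M)=(\sqrt{2/(\pi e)}+o(1))\,M$.
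\end{itemize}
\end{theorem}

\subsection{Benefits of a Decreasing Loss}

Section 4.4 of \cite{og} argues informally that regularization should guide logistic self-training toward useful models. The next theorem proves this for the generalized mixture and identifies all admissible losses with this property.

\begin{theorem}[Safe losses]\label{thm:loss}
Fix $\sigma$, $\Gamma\geq0$, $\lambda>0$ and an admissible loss. If the loss is decreasing, then $\alpha_\tau\uparrow1$ for every distribution of $X$ and every $\alpha_0$. If it is targeted, then for every $\alpha$ there is a two-point distribution with a positive margin for which $\rho(\bth,\bmu)<\alpha$.
\end{theorem}

Regularized logistic self-training thus needs neither a margin nor an accurate initial model. Any positive amount of label smoothing removes this guarantee.

\section{Statistical Insights Beyond Margin}\label{sec:stat}

\subsection{The shape of the distribution}

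Since margin does not decide the outcome of unregularized self-training, we look for a property that does.

\begin{definition}[Square-log-concavity]\label{def:shape}
A positive random variable $X$ is square-log-concave if it is constant, or has a density $f_X$ for which $s\mapsto\log f_X(\sqrt s)\in[-\infty,\infty)$ is concave on $(0,\infty)$. It is square-log-convex if it has a density for which this function is finite and convex.
\end{definition}

Let $\vb=(\bmu-\alpha\bt)/\sqrt{1-\alpha^2}$ be the direction in which $\bt$ must turn to approach $\bmu$. By a \emph{band} we mean the acceptance rule $\Gamma_1\le|\bt^T\x|<\Gamma_2$ in place of the threshold in \eqref{eq:J}, where $0\le\Gamma_1<\Gamma_2\le\infty$.

\begin{theorem}[Characterization]\label{thm:shape}
Let $X>0$ almost surely, let $\lambda=0$, and fix a targeted loss.
\begin{itemize}
\item[(a)] If $X$ is square-log-concave and not folded normal, then $\alpha_\tau\uparrow1$ for all $\sigma,\Gamma,\alpha_0$.
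\item[(b)] If $X$ is square-log-convex and not folded normal, then $\rho(\bth,\bmu)<\alpha$ for all $\sigma,\Gamma,\alpha$.
\item[(c)] We have $\vb^T\bth\ge0$ for all $\sigma$, $\alpha$ and all bands if and only if $X$ is square-log-concave.
\end{itemize}
\end{theorem}

Consider three distributions without a margin. If $X$ is uniform on $[0,\sqrt3]$, self-training always succeeds. If $X$ is exponential, it always does harm. If $X$ is folded normal, then $\log f_X(\sqrt s)$ is linear and self-training stands still. So the stagnation in \cite[Theorem 4.2]{og} is caused by Gaussianity, and the absence of a margin does not explain it.

\subsection{Finite batches}

Sampling noise from fresh batches does not prevent the collapse found in Section \ref{sec:ls}.

\begin{lemma}[Fresh batches]\label{lem:finite}
Let $X$ be bounded and $\Gamma=\lambda=0$. Starting from correlation $\alpha_0$, let $\bt_\tau$ be the result of $\tau$ rounds of empirical least-squares self-training, each on $u$ fresh inputs. If $p\to\infty$ and $u/p\to\bar u>1$, then $|\rho(\bt_\tau,\bmu)|\le\alpha_\tau+o_{\Pro}(1)$ for every fixed $\tau$.
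\end{lemma}

\section{Conclusions}

We determined when a margin guarantees the success of least-squares self-training in the generalized mixture model. It does so from every weak initial model exactly up to spread $\sqrt2+\sqrt3$. Beyond that point, success can be restored by an accurate initial model, by enough regularization, or by a regularized decreasing loss, and we gave sharp conditions for each. Our positive results concern population updates, two classes and Gaussian noise. We have not determined the critical spread for a fixed $\Gamma/\sigma>0$. Our results show only that it is at most $\sqrt2+\sqrt3$ and tends to $1$ as $\Gamma/\sigma\to\infty$.

\appendix

\section{Proofs for Section \ref{sec:ls}}

Throughout the appendices we set
\[
Z=yX,\quad a=\alpha/\sigma,\quad \ab=\sqrt{1-\alpha^2},\quad h=\bt^T\g,\quad t=\bt^T\x/\sigma=aZ+h .
\]
We use repeatedly that a monotone orbit of a continuous map cannot converge to a point of $(0,1)$ unless that point is fixed. Let $S=T^2$ and define
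\[
A(s)=\sqrt s\int_0^{\sqrt s}e^{-z^2/2}dz,\qquad B(s)=e^{-s/2},\qquad D(s)=A(s)-sB(s).
\]
We abbreviate $\E[A(S)]$ by $\E A$, and similarly for $B$ and $D$. Then $K=\E S\,\E B/\E A$ and $\E S=a^2$. Integration by parts gives
\begin{equation}\label{eq:D}
D(s)=\sqrt s\int_0^{\sqrt s}z^2e^{-z^2/2}dz=\frac{s^2}{3}\,\E[e^{-sU/2}],
\end{equation}
where $U$ has density $\frac32\sqrt w$ on $[0,1]$. If $S=s_2$ with probability $q$ and $S=s_1<s_2$ otherwise, then
\begin{equation}\label{eq:two}
\E A-\E S\,\E B=\E D-q(1-q)\Delta\qquad\text{where}\qquad\Delta=(s_2-s_1)\big(B(s_1)-B(s_2)\big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{proof}
The minimizer is $\bth=((\sigma^2+\lambda)\bm I+\bmu\bmu^T)^{-1}\E[\sgn(t)\x]$. The part of $\g$ orthogonal to $\bt$ is independent of $t$. Conditioning on $X$ gives $\E[\sgn(t)Z]=\sqrt{2/\pi}\,\E A/a$ and $\E[\sgn(t)h]=\sqrt{2/\pi}\,\E B$. Hence
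\[
\E[\sgn(t)\x]=\sigma\sqrt{2/\pi}\;\E B\cdot\Big(\bt+\frac{\alpha}{\sigma^2K}\bmu\Big).
\]
This vector has cotangent $(1+1/(\sigma^2K))\cot(\bt,\bmu)$ with $\bmu$. The inverse matrix divides the cotangent by $1+1/(\sigma^2+\lambda)$, which proves \eqref{eq:update}. Both $\cot(\bt,\bmu)$ and
\[
\frac{\cot(\bt,\bmu)}{\sigma^2K}=\frac{\E[X\int_0^{aX}e^{-z^2/2}dz]}{\sigma\ab\,\E[e^{-a^2X^2/2}]}
\]
are continuous and increasing in $\alpha$, so the new correlation is too.

The function $B$ is convex. The function $A$ is concave, because $2A'(s)=e^{-s/2}+\int_0^1e^{-sr^2/2}dr$ is decreasing. Over $\Pc(\gamma,M)$, the variable $S$ has a fixed mean and lies in a fixed interval. Comparing $A$ and $B$ with their chords shows that the distribution on the endpoints minimizes $\E A$ and maximizes $\E B$. It therefore maximizes $K$ for every $\alpha$. The claim about $\alpha_\tau$ follows by induction, using monotonicity of the update.
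\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The proof reduces the inequality $K<1$, at all noise levels at once, to a comparison between two fixed random variables. Let $x_1=3-\sqrt6$ and $x_2=3+\sqrt6$. Then
\[
x_2/x_1=M_\star^2,\quad x_1+x_2=6,\quad x_1x_2=3,\quad x_1^2+x_2^2=30,\quad x_1^3+x_2^3=162 .
\]
Let $V$ be independent of $U$ and take the values $x_1,3,x_2$ with probabilities $x_1^2/36,\ 1/6,\ x_2^2/36$. Set $Y=UV$, and let $W$ be uniform on $[x_1,x_2]$.

\begin{lemma}[Convex order]\label{lem:order}
There is an absolute constant $c>0$ such that, for all $\theta>0$,
\[
\delta(\theta):=1-\frac{\E[e^{-\theta W/2}]}{\E[e^{-\theta Y/2}]}\ge c\min(1,\theta^2).
\]
\end{lemma}
\begin{proof}
We have $\E Y=\frac35\cdot5=3=\E W$. Hence
\[
H(z):=\E(z-Y)_+-\E(z-W)_+=\E(Y-z)_+-\E(W-z)_+ .
\]
We claim that $H>0$ on $(0,x_2)$. This is clear for $z\le x_1$. For the other two ranges, note that $1/(4\sqrt6)<0.1021$.

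\emph{The range $x_1<z\le3$.} Here $\E(z-W)_+=(z-x_1)^2/(4\sqrt6)$. For $v\ge z$ we have $\E(z-vU)_+=\frac25z^{5/2}v^{-3/2}$. Also $\E(z-x_1U)_+\ge z-x_1\ge(z-x_1)^2/\sqrt6$. The ratio $z^{5/2}/(z-x_1)^2$ is smallest at $z=5x_1$, where it equals $5^{5/2}\sqrt{x_1}/16>2.59$. Therefore
\[
\frac{\E(z-Y)_+}{(z-x_1)^2}\ge\frac25\Big(\frac{\sqrt{x_2}}{36}+\frac1{18\sqrt3}\Big)2.59+\frac{x_1^2}{36\sqrt6}>0.4\cdot0.0969\cdot2.59+0.0034>0.103 .
\]

\emph{The range $3\le z<x_2$.} Here $\E(W-z)_+=(x_2-z)^2/(4\sqrt6)$. On $(3,x_2)$ the density of $Y$ is $k(w)=\sqrt{x_2w}/24$, which is increasing and concave. Bounding it below by its chord on $[z,x_2]$ gives
\[
\frac{\E(Y-z)_+}{(x_2-z)^2}\ge\frac{k(z)+2k(x_2)}6\ge\frac{\sqrt{3x_2}+2x_2}{144}>\frac{14.9}{144}>0.103 .
\]

This proves the claim. Since the means agree, Taylor's formula with integral remainder gives
\[
\E[e^{-\theta Y/2}]-\E[e^{-\theta W/2}]=\frac{\theta^2}4\int_0^{x_2}e^{-\theta z/2}H(z)\,dz .
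\]
So $\delta$ is continuous, positive, and of order $\theta^2$ near $0$. As $\theta\to\infty$ it tends to $1$, because $W\ge x_1$ while $\Pro(Y<x_1/2)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\Pc(\gamma,M)\subseteq\Pc(\gamma,M_\star)$ for $M\le M_\star$, the proof of Theorem \ref{thm:exact} lets us assume in (a) that $X\in\{\gamma,M_\star\gamma\}$. Then $S$ takes the values $s_i=\theta x_i$, where $\theta=a^2\gamma^2/x_1$. The normalization $\E[X^2]=1$ forces $1/M_\star\le\gamma\le1$, so $\theta/a^2$ lies between two positive absolute constants.

Write $D_i=D(s_i)$. In \eqref{eq:two} we have
\[
\Delta=\tfrac12(s_2-s_1)^2\,\E[e^{-\theta W/2}]=12\theta^2\,\E[e^{-\theta W/2}].
\]
By \eqref{eq:D} and Cauchy--Schwarz, $\sqrt{D_1D_2}\ge\frac13s_1s_2\,\E[e^{-(s_1+s_2)U/4}]=\theta^2\,\E[e^{-3\theta U/2}]$. Consequently
\[
\big(\sqrt{D_1}+\sqrt{D_2}\big)^2\ge\frac{\theta^2}3\,\E\big[x_1^2e^{-\theta x_1U/2}+6e^{-3\theta U/2}+x_2^2e^{-\theta x_2U/2}\big]=12\theta^2\,\E[e^{-\theta Y/2}].
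\]
A second application of Cauchy--Schwarz gives $q(1-q)(\sqrt{D_1}+\sqrt{D_2})^2\le(1-q)D_1+qD_2=\E D$. Thus $q(1-q)\Delta\le(1-\delta(\theta))\E D$. As $A$ and $D$ are increasing, \eqref{eq:two} yields
\[
1-K\ge\delta(\theta)\frac{\E D}{\E A}\ge\delta(\theta)\frac{D(\theta x_1)}{A(\theta x_2)}.
\]
The last ratio is continuous and positive, has order $\theta$ near $0$, and tends to $1/M_\star$ at infinity. With Lemma \ref{lem:order} we obtain $1-K\ge c\min(1,\theta^3)$. This is the bound in (a), and convergence follows from Theorem \ref{thm:exact}.

For the remaining claims, let $X$ be bounded and $m_j=\E[X^j]$. Expanding $A$ and $B$ in power series gives
\begin{equation}\label{eq:series}
\frac{\E A}{a^2}(1-K)=\sum_{k\ge1}\frac{(-a^2/2)^k}{k!}\Big(\frac{m_{2k+2}}{2k+1}-m_{2k}\Big),
\end{equation}
and $\E A/a^2\to1$ as $a\to0$. The distribution in (b) has $\gamma^2=(M^2+1)/(2M^2)$ and $m_4=(M+1/M)^2/4$, which exceeds $3$ for $M>M_\star$. Hence $K=1+(m_4-3)a^2/6+O(a^4)>1$ for all $a$ below some $a_0(M)$. This proves (b).

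Finally, let $X^2=x_1$ with probability $x_2/6$ and $X^2=x_2$ otherwise. This distribution has spread $M_\star$ and $(m_2,m_4,m_6,m_8)=(1,3,15,81)$. By \eqref{eq:series}, $1-K=a^6/14+O(a^8)$, so the exponent $6$ is optimal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:basin}}
\begin{proof}
Let $\zeta=a\gamma$ and $R(\zeta)=\sqrt{2/\pi}\,M\zeta e^{-\zeta^2/2}$. For fixed $d\in\R$ and $\zeta^2=\omega(M)+d$, substitution gives $R(\zeta)\to e^{-d/2}$ as $M\to\infty$.

(a) The functions $e^{-z^2/2}$ and $(1+\sqrt{2/\pi}\,z)^{-2}$ have the same integral over $(0,\infty)$. The logarithm of their ratio is concave, vanishes at $0$ and initially increases, so the first function is larger up to a single crossing. Hence $\int_0^Te^{-z^2/2}dz\ge T/(1+\sqrt{2/\pi}\,T)$, that is, $S\le(1+\sqrt{2/\pi}\,T)A(S)$. Since $\zeta\le T\le M\zeta$,
\begin{equation}\label{eq:upper}
K\le e^{-\zeta^2/2}+R(\zeta).
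\end{equation}
The right side decreases for $\zeta\ge1$. For large $M$ it is below $1$ at $\zeta^2=\omega(M)+\varepsilon$. So $K<1$ for all $\alpha\ge\alpha_0$.

(b) Let $q=M^{-1/2}$. We have $\E B\ge(1-q)e^{-\zeta^2/2}$, $\E S\ge qM^2\zeta^2$ and $\E A\le\zeta^2+qM\zeta\sqrt{\pi/2}$. Thus, uniformly over $\zeta^2\le\omega(M)$,
\begin{equation}\label{eq:lower}
K\ge\frac{(1-q)M\zeta e^{-\zeta^2/2}}{\sqrt{\pi/2}+\zeta/(qM)}=(1-o(1))R(\zeta).
\end{equation}
The function $R$ is log-concave. Its values at $2/M$ and $\sqrt{\omega(M)-\varepsilon}$ tend to $2\sqrt{2/\pi}>1$ and $e^{\varepsilon/2}>1$. So $K>1$ between these two points when $M$ is large.

If $\zeta\le2/M$, then $s_2=M^2\zeta^2\le4$. By \eqref{eq:D} and \eqref{eq:two},
\begin{align*}
\frac{\E A-\E S\,\E B}{qs_2^2}&\le\frac1{3qM^4}+\frac12\int_0^1\sqrt w\,e^{-s_2w/2}dw-\frac{(1-q)(1-M^{-2})}2\int_{M^{-2}}^1e^{-s_2w/2}dw\\
&=-\frac12\int_0^1(1-\sqrt w)e^{-s_2w/2}dw+o(1)\le-\frac{e^{-2}}6+o(1),
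\end{align*}
uniformly in $s_2$. Hence $K>1$ for all $0<\zeta^2\le\omega(M)-\varepsilon$, and $\alpha_\tau\downarrow0$.
\end{proof}

\section{Proofs for Section \ref{sec:algo}}

The objective \eqref{eq:J} is strictly convex. It is coercive, either because $\lambda>0$ or because a targeted loss satisfies $\ell(z)\ge k|z|-C$ for some $k>0$. Its minimizers over $\R^p$ and over any line through the origin are therefore unique, and they vary continuously with the parameters. A component of $\bb$ orthogonal to $\bmu$ and $\bt$ only adds independent centered noise to the score. By Jensen's inequality, $\bth$ lies in the plane spanned by $\bmu$ and $\bt$. This plane has orthonormal bases $(\bt,\vb)$ and $(\bmu,\bnu)$, where $\bt=\alpha\bmu+\ab\bnu$ and $\vb=\ab\bmu-\alpha\bnu$.

Let $\kappa\bt$ minimize $J$ along $\bt$. Then $\kappa>0$, because $\ell'(0)<0$. With $\Gb=\Gamma/\sigma$, define
\[
\psi(t)=-1(|t|\ge\Gb)\sgn(t)\,\ell'(\kappa\sigma|t|),\qquad m(t)=\E[aZ\mid t],\qquad G=\E[\psi(t)Z]=\frac{\E[\psi(t)m(t)]}a .
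\]
The function $m$ is odd, and differentiating Bayes' formula gives $m'(t)=\Var(aZ\mid t)>0$. Optimality of $\kappa$ reads
\begin{equation}\label{eq:stat}
\sigma\E[t\psi(t)]=2\lambda\kappa .
\end{equation}
For a targeted loss, set $t_0=y_0/(\kappa\sigma)$. On the accepted set, $t\psi(t)$ has the sign of $t_0-|t|$ for $t\neq0$.

\begin{lemma}[Direction of one round]\label{lem:dir}
Both $\vb^T\bth$ and $\rho(\bth,\bmu)-\alpha$ have the sign of $G$. The claim about $\vb^T\bth$ also holds for bands, with the corresponding indicator in $\psi$.
\end{lemma}
\begin{proof}
Suppose $\bb_0$ minimizes $J$ on a line through the origin of the plane, and $\bm e$ is a unit normal to that line. Strict convexity gives $0\ge J(\bth)-J(\bb_0)>(\bm e^T\nabla J(\bb_0))(\bm e^T\bth)$ unless $\bth=\bb_0$. So $\bm e^T\bth$ has the sign of $-\bm e^T\nabla J(\bb_0)$.

Apply this first to the line through $\bt$. We have $\vb^T\x=\ab Z+\sigma\vb^T\g$, and $\vb^T\g$ is independent of $t$. Hence $\vb^T\nabla J(\kappa\bt)=-\ab G$, which proves the claim about $\vb^T\bth$.

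Next we show that $\bnu^T\bth>0$, so that a round cannot overshoot $\bmu$. Let $z=\bmu^T\x$ and $r(z)=(\Gamma-\alpha z)/(\sigma\ab)$. The event $\bt^T\x\ge\Gamma$ equals $\{\bnu^T\g\ge r(z)\}$, and $\bnu^T\g$ is independent of $z$. By symmetry,
\[
J(b\bmu)=2\E[\ell(bz)Q(r(z))]+\lambda b^2,\qquad\bnu^T\nabla J(b\bmu)=2\sigma\E[\ell'(bz)\phi(r(z))].
\]
Let $b$ minimize the first expression. Since $z$ is symmetric and $Q(r(z))$ is increasing, $\E[zQ(r(z))]>0$, and so $b>0$. If $\ell$ is decreasing, the second expression is negative. If $\ell$ is targeted, then $\ell'(bz)$ has the sign of $z-z_0$, where $z_0=y_0/b>0$. The normal hazard rate $\phi/Q$ is increasing, so $\eta(z)=\phi(r(z))/Q(r(z))$ is positive and decreasing. Therefore
\[
\E[\ell'(bz)\phi(r(z))]\le\eta(z_0)\E[\ell'(bz)Q(r(z))]<\frac{\eta(z_0)}{z_0}\E[z\ell'(bz)Q(r(z))]=-\frac{\eta(z_0)}{z_0}\lambda b\le0 .
\]
In both cases $\bnu^T\bth>0$. Finally, $\cot(\bth,\bmu)-\cot(\bt,\bmu)=\vb^T\bth/(\ab\,\bnu^T\bth)$.
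\end{proof}

\subsection{Proof of Theorem \ref{thm:universal}}
\begin{proof}
Write $\bth=b_1\bt+b_2\vb$. In these coordinates, $J$ and its first two derivatives are jointly continuous in $(b_1,b_2,\alpha,\Gamma)$, including at $\alpha=0$, and the Hessian is positive definite. For $(\alpha,\Gamma)\in[0,1/2]\times[0,\Gamma_{\max}]$, the points $\bth$ and $\kappa\bt$ thus stay in a fixed disc on which the Hessian has eigenvalues between two positive constants. Moreover, $\kappa$ is bounded away from zero. All estimates below are uniform in $\Gamma$.

Integrating the Hessian along the segment from $\kappa\bt$ to $\bth$ gives $\bar H\,(b_1-\kappa,b_2)^T=(0,\ab G)^T$, where $\bar H$ obeys the same eigenvalue bounds. Hence $b_1=\kappa+O(|G|)$, and $b_2=(\bar H^{-1})_{22}\ab G$ is $G$ times a factor between two positive constants.

To estimate $G$, let $\E_0$ denote expectation over a standard normal $t$, and let $\mathcal L=e^{aZt-a^2Z^2/2}$. Since $\E[t\psi(t)]=0$ by \eqref{eq:stat},
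\[
G=\E_0\Big[\psi(t)\,\E_Z\Big[\Big(Z-\frac{at}{1+a^2}\Big)\mathcal L\Big]\Big].
\]
As $Z$ is bounded and symmetric, Taylor expansion in $a$ gives
\[
\E_Z[Z\mathcal L]=at+\frac{m_4a^3}6(t^3-3t)+O(a^5e^{C|t|}),\qquad\E_Z[\mathcal L]=1+\frac{a^2}2(t^2-1)+O(a^4e^{C|t|}).
\]
Using $|\psi(t)|\le C(1+|t|)$, we obtain
\[
G=\frac{m_4-3}6\,a^3\,\E_0[\psi(t)(t^3-3t)]+O(a^5).
\]
At $\alpha=0$ we have $\E_0[t\psi(t)]=0$, so $\E_0[\psi(t)(t^3-3t)]=\E_0[t\psi(t)(t^2-t_0^2)]<0$. By continuity and compactness, this expectation stays below a negative constant for small $\alpha$. Thus $-b_2$ is positive and of exact order $\alpha^3$. The theorem follows from
\[
\rho(\bth,\bmu)=\frac{b_1\alpha+b_2\ab}{\sqrt{b_1^2+b_2^2}}=\alpha+\frac{\ab\, b_2}{b_1}+O(b_2^2).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:reject}}
\begin{proof}
Let $X=M\gamma$ with probability $q$ and $X=\gamma$ otherwise, where $\gamma=(1-q+qM^2)^{-1/2}\in[1/M,1]$. Put $T_1=a\gamma$ and $T_2=MT_1$. Given $t$, the posterior odds of $X=M\gamma$ are
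\[
\frac q{1-q}\,e^{-(T_2^2-T_1^2)/2}\,\frac{\cosh(T_2t)}{\cosh(T_1t)}.
\]
By the intermediate value theorem, we can choose $q$ so that the odds equal $1$ at $t=\Gb$. On $[\Gb,\Gb+1]$ they then lie in $[1,e^{aM}]$. Since $T_2-T_1\ge a(1-1/M)$, it follows that $m'(t)\ge\Var(aX\mid t)\ge c$ on this interval, where $c>0$ does not depend on $\Gamma$.

In the rest of the proof, all moments are conditional on $t\ge\Gb$. For least squares, $\psi(t)$ is a positive multiple of $1-t\,\E[t]/\E[t^2]$ on this event. So $G$ has the sign of
\begin{equation}\label{eq:sign}
\E[m]\E[t^2]-\E[t]\E[tm]=\E[m]\Var(t)-\E[t]\Cov(t,m).
\end{equation}
The density of $\Gb(t-\Gb)$ is a mixture of densities on $w\geq0$ proportional to $\exp(-(1-\theta/\Gb)w-w^2/(2\Gb^2))$, with $|\theta|\le aM$. As $\Gb\to\infty$, it converges to $e^{-w}$ and is dominated by $Ce^{-w/2}$. Hence $\Gb^2\Var(t)\to1$. With an independent copy $t'$, monotonicity of $m$ gives
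\[
\Gb^2\Cov(t,m)\ge\frac c2\,\Gb^2\,\E[(t-t')^21(t,t'\le\Gb+1)]\to c .
\]
Since $\E[m]\le aM$ and $\E[t]\ge\Gb$, the expression \eqref{eq:sign} is negative for large $\Gb$. Now apply Lemma \ref{lem:dir}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ridge}}
\begin{proof}
If $K\geq1+\lambda/\sigma^2$ at some $\alpha$, then by Theorem \ref{thm:exact} the iterates started at $\alpha$ never exceed it. So convergence to $1$ from every $\alpha_0$ is equivalent to $K<1+\lambda/\sigma^2$ for every $\alpha$.

(a) Let $\zeta=a\gamma$. If $X\ge\gamma$, then monotonicity of $A$ and $B$ and positivity of $D$ give
\[
K\le\gamma^{-2}\,\frac{\zeta^2B(\zeta^2)}{A(\zeta^2)}<\gamma^{-2}.
\]
This proves sufficiency. For necessity, take $X\in\{\gamma,M\gamma\}$. The larger value has probability $q=(\gamma^{-2}-1)/(M^2-1)$ and contributes at most $qM\zeta\sqrt{\pi/2}$ to $\E A$. As $M\to\infty$, $K$ therefore tends to the middle expression above. That expression tends to $\gamma^{-2}$ as $\alpha\to0$.

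(b) We have $\Lambda(M)=(\sup K-1)_+$, where the supremum is over all $a>0$ and all distributions of spread $M$. The maximum of $R$ is $R(1)=\sqrt{2/(\pi e)}\,M$. The claim follows from \eqref{eq:upper}, and from \eqref{eq:lower} at $\zeta=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loss}}
\begin{proof}
If $\ell$ is decreasing, both $\psi(t)$ and $m(t)$ have the sign of $t$ on the accepted set. Hence $G>0$ for every $\alpha$, and Lemma \ref{lem:dir} gives $\alpha_\tau\uparrow1$.

Now let $\ell$ be targeted. First take $X=q^{-1/2}$ with probability $q\le1/2$ and $X=0$ otherwise. The quantity $e_1=\E[|t|1(|t|\ge\Gb)]$ is bounded below by a positive constant independent of $q$. From $J(\kappa\bt)\le J(0)$ and $\ell(z)\ge k|z|-C$, we see that $\kappa$ is bounded above. From \eqref{eq:stat} and $-\ell'(z)\ge|\ell'(0)|-Lz$ for $z\geq0$, we get
\[
\kappa\big(2\lambda+L\sigma^2(1+a^2)\big)\ge\sigma|\ell'(0)|e_1,
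\]
so $\kappa$ is also bounded away from zero.

We have $G=\sqrt q\,\E[\psi(a/\sqrt q+h)]$. For small $q$, the integrand is at most $-\ell'(2y_0)<0$ on the event $h\ge-a/(2\sqrt q)$. The complement contributes $o(1)$ to the expectation, because $|\psi(t)|\le C(1+|t|)$. Thus $G<0$ for some $q$. By continuity, $G$ stays negative when the atom at $0$ is moved to a small $\gamma>0$ and $X$ is renormalized. Lemma \ref{lem:dir} completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:stat}}

\subsection{Proof of Theorem \ref{thm:shape}}
\begin{proof}
Since $\E[t\psi(t)]=0$, for any band we have
\begin{equation}\label{eq:cross}
aG=\E\Big[t\psi(t)\Big(\frac{m(t)}t-\frac{m(t_0)}{t_0}\Big)\Big],
\end{equation}
and $t_0$ lies inside the accepted range of $|t|$. Thus $G>0$ if $m(t)/t$ is strictly decreasing on that range, and $G<0$ if it is strictly increasing. For folded normal $X$, the ratio is constant and $G=0$.

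(a) Let $c_k=\E[T^{2k}e^{-T^2/2}]/(2k-1)!!$. The density of $t$ is $f(t)=\phi(t)N(t)$, where
\[
N(t)=\E[e^{-T^2/2}\cosh(Tt)]=\sum_{k\ge0}c_k\frac{(t^2/2)^k}{k!},\qquad m(t)=\frac{N'(t)}{N(t)} .
\]
So $m(t)/t$ is the mean of $c_{k+1}/c_k$ under weights proportional to $c_k(t^2/2)^k/k!$. Its derivative with respect to $\log t^2$ is the covariance of $k$ and $c_{k+1}/c_k$ under these weights. By Lemma \ref{lem:dir}, it suffices to show that $c_{k+1}/c_k$ is strictly decreasing.

If $T$ is constant, this ratio is $T^2/(2k+1)$. Otherwise let $w(z)$ be $e^{-z^2/2}$ times the density of $T$. Fix $k$, and choose $w_0(z)=Ce^{-bz^2}$ with the same moments of orders $2k$ and $2k+2$ on $(0,\infty)$ as $w$. The difference $w-w_0$ is not almost everywhere zero, since $X$ is not folded normal. By square-log-concavity, $\{w>w_0\}$ is an interval. Its endpoints satisfy $0<z_1<z_2<\infty$. Otherwise $w-w_0$ would have at most one sign change, and could not be orthogonal to both $z^{2k}$ and $z^{2k+2}$. Consequently
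\[
\int_0^\infty z^{2k+4}(w-w_0)\,dz=\int_0^\infty z^{2k}(z^2-z_1^2)(z^2-z_2^2)(w-w_0)\,dz<0 .
\]
The even moments of $w_0$, normalized as in the definition of $c_k$, form a geometric sequence. Hence $c_{k+2}<c_{k+1}^2/c_k$, as required.

(b) Now $\{w<w_0\}$ is an interval, and the same argument applies with all inequalities reversed.

(c) Sufficiency follows from \eqref{eq:cross} and the proof of (a). Conversely, suppose $G\ge0$ for all $a>0$ and all bands. By \eqref{eq:cross}, the smooth function $m(t)/t=1+f'(t)/(tf(t))$ is not strictly increasing on any subinterval of $(0,\infty)$. It is therefore nonincreasing, which means that $f(\sqrt s)$ is log-concave in $s$.

For a positive random variable $\xi$, let $\pi_\xi$ be the distribution of $\xi^2$ after reweighting the probability measure by $\xi/\E\xi$. If $\xi$ has density $f_\xi$, then $\pi_\xi$ has density proportional to $f_\xi(\sqrt s)$. So $\pi_{|t|/a}$ is log-concave for every $a$. As $a\to\infty$, $|t|/a=|Z+h/a|\to X$ in $L^1$, and hence $\pi_{|t|/a}\to\pi_X$ weakly. A probability measure on $\R$ that is a weak limit of log-concave measures is a point mass or has a log-concave density \cite{borell}. Since $X>0$, undoing the reweighting shows that $X$ is square-log-concave.
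\end{proof}

\subsection{Proof of Lemma \ref{lem:finite}}
\begin{proof}
The formula for $\bth$ in the proof of Theorem \ref{thm:exact} shows that the population minimizer is continuous in $\bt$ and never zero. So the population map $F:\alpha\mapsto\rho(\bth,\bmu)$ is continuous and increasing on $[0,1]$, and $\|\bth\|$ is bounded below independently of $p$.

Condition on the current iterate $\bt$, and assume by symmetry that its correlation $\alpha$ is nonnegative. Let $\bm X_0\in\R^{u\times2}$ hold the coordinates of the new batch in a plane containing $\bmu$ and $\bt$, and let $\bm s$ be the vector of pseudo-labels. The remaining coordinates form a $u\times(p-2)$ Gaussian matrix independent of $(\bm X_0,\bm s)$. Let $\bm P$ be the projection onto the orthogonal complement of its columns. The part of the least-squares solution in the plane is $(\bm X_0^T\bm P\bm X_0)^{-1}\bm X_0^T\bm P\bm s$.

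The projection $\bm P$ is uniformly random of rank $k=u-p+2$, and $k/u\to1-1/\bar u>0$. For a fixed unit vector $\bm e$, the variable $\bm e^T\bm P\bm e$ has a beta distribution with mean $k/u$ and variance $O(1/u)$. By polarization and Chebyshev's inequality, the part of the solution in the plane is $\bth+o_{\Pro}(1)$, uniformly in $\alpha$. The part outside the plane is orthogonal to $\bmu$ and only increases the norm. The new absolute correlation is thus at most $F(\alpha)+o_{\Pro}(1)$, and the lemma follows by induction on $\tau$.
\end{proof}

\end{document}
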